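# Sobolev solutions of stochastic Hamilton–Jacobi–Bellman equations with controlled jumps: sharp conditions on the control set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the backward stochastic integro-differential equation
$$-dV=\Big\{\operatorname{tr}(aD^2V)+\sigma\cdot D\Phi+\inf_{u\in U}H^u(V,\Phi,\Psi)\Big\}dt-\Phi\,dW-\int_E\Psi\,\tilde\mu(de,dt),\qquad V(T)=h,$$
on $\mathbb R^n$, where $H^u$ evaluates $V+\Psi$ at the controlled post-jump position. We assume an uncontrolled super-parabolic diffusion, finite jump intensity, Lipschitz random coefficients, bi-Lipschitz jump maps and square-integrable data. We ask for which compact sets $U\subset\mathbb R^m$ the equation is always solvable in the Sobolev energy space. Let $N(U,r)$ be the covering number of $U$, and let $n\ge m$. A weak solution exists for all coefficients if and only if $\int_0^1rN(U,r)\,dr<\infty$. For coefficients that do not depend on the Poisson measure, the criterion is $\int_0^1r^3N(U,r)\,dr<\infty$. Under these conditions the value function is the largest weak solution, and the only one whose Hamiltonian lies in $L^1(0,T;L^2(\Omega\times\mathbb R^n))$. When the coefficients may depend on the Poisson measure, weak solutions are always unique if and only if $U$ is finite.

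**Keywords:** Stochastic HJB equation; Controlled jumps; Sobolev solution; Covering numbers; Verification theorem

## 1 Introduction

Stochastic Hamilton–Jacobi–Bellman (HJB) equations are the backward stochastic partial differential equations that dynamic programming produces when a control system has random coefficients. Peng [11] introduced them and solved them in Sobolev spaces for an uncontrolled, super-parabolic diffusion. For backward equations with Poisson jumps, see [10], [2] and [9]. A theory of viscosity solutions was developed by Qiu [12, 13] and, with jumps, by Liang and Meng [7].

The work closest to ours is that of Meng, Dong, Shen and Tang [8]. They derive the stochastic HJB equation for a jump diffusion whose jump amplitude $g$ is controlled, and they build a Hilbert space theory for it. Their Theorem 5.5 asserts existence and uniqueness of a Sobolev weak solution for every compact control set $U$. (All references to [8] are to the arXiv version of November 2020.) The proof obtains a Lipschitz estimate in $L^2$ for each fixed $u$ and then passes to the infimum. This step is harmless if $U$ is finite or $g$ does not depend on $u$. In general it requires a bound for the maximal function
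$$x\longmapsto\sup_{u\in U}\big|(V+\Psi)(x+g(t,e,x,u))\big|,$$
although $\Psi$ is only square integrable. That a supremum over translations can leave $L^p$ was observed, for the uncertain shift semigroup, by Denk, Kupper and Nendel [4].

We therefore ask how large $U$ may be, and we give exact answers. For example, suppose $U\subset\mathbb R^m$ has interior points. Then weak solutions always exist precisely when $\min(m,n)=1$. If the coefficients do not depend on the Poisson measure, they always exist precisely when $\min(m,n)\le3$. For coefficients that depend on the Poisson measure, uniqueness can fail for every infinite $U$, even with zero data.

Our counterexamples satisfy all the hypotheses of [8, Theorem 5.5], so both assertions of that theorem need a restriction. Our positive results provide a corrected statement, and they identify the Sobolev solution with the value function. The linear theory of [8] is unaffected, and we use it. We know of no earlier criterion of this kind.

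The two thresholds have a simple explanation. A controller who can choose among $N(U,r)$ distinct jumps can hit a target made of balls of radius $r$ with density $1/N(U,r)$. The state stays near the target if the jump occurs in the last $r^2$ units of time, which has probability of order $r^2$. So the squared ratio of the gain to the $L^2$ norm of the reward is of order $r^4N(U,r)$. A reward that depends on the Poisson measure need only be paid when such a jump occurs, and the ratio becomes $r^2N(U,r)$. Our criteria say that these ratios are summable over dyadic scales.

Several tools are borrowed. The existence proof combines time-integrated dyadic norms, as in Chemin and Lerner [1], with a perturbation argument of Miyadera–Voigt type [16]. The mollified density estimate is in the spirit of Kurtz and Xiong [6]. The counterexamples use random coverings, as in Rogers [14], and the link between explosion and strict local martingales that goes back to Föllmer [5].

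Section 2 formulates the problem and states the results. Section 3 constructs the solution, and Section 4 identifies it with the value function. Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Notations, problem formulation and main results

### 2.1 Notations

Let $\hat W$ be a multidimensional Brownian motion and $W$ a scalar one. Let $\mu$ be a Poisson random measure on $[0,T]\times E$ with intensity $dt\,\nu(de)$, where $E$ is a standard Borel space and $\nu(E)<\infty$. Its compensated version is $\tilde\mu$. The three noises are independent and generate the augmented filtration $\mathbb F$. The coefficients are adapted to a subfiltration $\mathbb G=(\mathscr G_t)$. We treat two cases together.

- In the **Poisson case**, $\mathbb G$ is generated by $(W,\mu)$, and we put $q=2$.
- In the **Brownian case**, $\mathbb G$ is generated by $W$, and we put $q=4$. This includes deterministic coefficients. The component $\Psi$ of a solution is then zero by definition.

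We write $|\cdot|_2$ for the norm of $L^2(\mathbb R^n)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega\times\mathbb R^n)$ or $L^2(\Omega\times E\times\mathbb R^n)$. The space $\mathbb L^p$ consists of the $\mathbb G$-predictable fields $F$ with $\int\|F(t)\|^pdt<\infty$ over the time interval in question.

For a triplet $\Theta=(V,\Phi,\Psi)$, put
$$\|\Theta\|_*=\|V\|+\|DV\|+\|\Phi\|+\|\Psi\|.$$
The *energy space* consists of the $\mathbb G$-predictable triplets with $\int\|\Theta(t)\|_*^2dt<\infty$.

For a compact set $A$, $N(A,r)$ is the least number of closed balls of radius $r$, centred in $A$, that cover $A$. The ball of radius $R$ about the origin is $B_R$. The constants $c,C>0$ may change from line to line.

### 2.2 The control problem and its HJB equation

Let $U\subset\mathbb R^m$ be nonempty and compact. An admissible control is an $\mathbb F$-predictable $U$-valued process. The state and the recursive cost are given by
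$$dX_s=b(s,X_s,u_s)ds+\hat\sigma(s,X_s)d\hat W_s+\sigma(s,X_s)dW_s+\int_Eg(s,e,X_{s-},u_s)\tilde\mu(de,ds),\tag{2.1}$$
$$-dY_s=f\Big(s,X_s,u_s,Y_s,Z_s,\int_EK_s(e)l(s,e)\nu(de)\Big)ds-Z_s\,d(\hat W,W)_s-\int_EK_s(e)\tilde\mu(de,ds),\tag{2.2}$$
with $X_t=x$ and $Y_T=h(X_T)$.

**Assumption 2.1.** The coefficients are jointly measurable and $\mathbb G$-predictable, and $h$ is $\mathscr G_T$-measurable. There are constants $L\ge1$, $\alpha>0$ and a function $\rho\ge0$, with all $\nu$-moments finite, such that the following hold uniformly in $(t,\omega)$.

1. The maps $b,\hat\sigma,\sigma$ are $L$-Lipschitz. The maps $\hat\sigma$, $\sigma$ and $\tilde b=b-\int_Eg\,d\nu$ are bounded by $L$. Moreover $\hat\sigma\hat\sigma^\top\ge\alpha I$.
2. The map $g$ is $\rho(e)$-Lipschitz in $(x,u)$, and $|g|\le\rho(e)(1+|x|)$. Each map $\phi_u(x)=x+g(t,e,x,u)$ is a bijection with an $L$-Lipschitz inverse.
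3. The map $f$ is $L$-Lipschitz in $(y,z,k)$ and nondecreasing in $k$, and $0\le l\le L$. The increments of $f$ and $h$ in $(x,u)$ are at most $L(1+|x|+|x'|)(|x-x'|+|u-u'|)$.
4. With $f_0(t,x)=\sup_u|f(t,x,u,0,0,0)|$, we have $f_0+|h|\le L(1+|x|^2)$, $f_0\in\mathbb L^2$ and $\|h\|<\infty$.

Put $J(t,x;u)=Y_t$, and define the value function by $\mathbb V(t,x)=\operatorname{ess\,inf}_uJ(t,x;u)$. The standard SDE and BSDE estimates (compare [8, Section 3.1]) give
$$|J(t,x;u)-J(t,x';u')|\le C(1+|x|+|x'|)\big(|x-x'|+\|u-u'\|_\infty\big).\tag{2.3}$$
For fixed $t$, collect countable families of controls that realize the essential infimum at the rational points $x$. By (2.3), their union realizes it at every $x$. This provides a version of $\mathbb V(t)$ that is measurable in $(\omega,x)$.

Let $a=\frac12(\hat\sigma\hat\sigma^\top+\sigma\sigma^\top)$, and set
$$\mathcal L(V,\Phi)=\operatorname{tr}(aD^2V)+\sigma\cdot D\Phi.$$
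This belongs to $H^{-1}$ when $V\in H^1$ and $\Phi\in L^2$. Writing $Q(e,x)=V(x)+\Psi(e,x)$, define
$$\begin{aligned}H^u(\Theta)={}&\tilde b\cdot DV+\int_E\big[Q(e,\phi_u(x))-Q(e,x)\big]\nu(de)\\&+f\Big(t,x,u,V,(\hat\sigma^\top DV,\ \sigma\cdot DV+\Phi),\int_E\big[Q(e,\phi_u(x))-V(x)\big]l\,\nu(de)\Big).\end{aligned}$$
Since $|w\circ\phi_u|_2\le L^{n/2}|w|_2$, each $H^u$ is Lipschitz from the energy space to $\mathbb L^2$.

Fix a countable dense set $U_0\subset U$, and put $\mathbb H(\Theta)=\inf_{u\in U_0}H^u(\Theta)$. The map $u\mapsto H^u(\Theta)$ is continuous for local convergence in measure, so the choice of $U_0$ does not matter. The stochastic HJB equation of [8] is
$$-dV=\{\mathcal L(V,\Phi)+\mathbb H(\Theta)\}dt-\Phi\,dW-\int_E\Psi\,\tilde\mu(de,dt),\qquad V(T)=h.\tag{2.4}$$

**Definition 2.1.** A triplet $\Theta$ in the energy space is a *weak solution* if $\mathbb H(\Theta)$ is a.s. integrable on each $[0,T]\times B_R$, and the integrated form of (2.4) holds against every test function in $C_c^\infty(\mathbb R^n)$. A weak solution is *regular* if $\mathbb H(\Theta)\in\mathbb L^1$.

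At fixed times we use the càdlàg distribution-valued version of $V$ given by the integrated equation. In integrands we use its left limit.

### 2.3 Main results

Put $\kappa_j=\min\{N(U,2^{-j}),2^{jn}\}$. Our condition on the control set is
$$\sum_{j\ge0}2^{-qj}\kappa_j<\infty.\tag{E}$$

**Theorem 2.1 (Existence).** Under Assumption 2.1 and (E), equation (2.4) has exactly one regular solution. It satisfies
$$\sup_t\|V(t)\|+\Big(\int_0^T\|\Theta\|_*^2dt\Big)^{1/2}\le C\Big(\|h\|+\int_0^T\|f_0\|dt\Big).$$
In the norm on the left, it depends Lipschitz continuously on $h\in L^2(\Omega\times\mathbb R^n)$.

**Theorem 2.2 (Verification).** Let Assumption 2.1 hold.

1. Every weak solution satisfies $V(t)\le\mathbb V(t)$ a.e. on $\Omega\times\mathbb R^n$, for each $t$ with $\|V(t)\|<\infty$.
2. Under (E), the regular solution satisfies $V(t)=\mathbb V(t)$ a.e., for every $t$.

The counterexamples use the following model, in which $\hat W$ is $n$-dimensional:
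$$E=\{-1,1\},\quad\nu=\text{counting measure},\quad\hat\sigma=I,\quad b=\sigma=0,\quad f=l=0.\tag{2.5}$$

**Theorem 2.3 (Nonexistence).** Let $q\in\{2,4\}$, and let $\gamma:U\to\mathbb R^n$ be Lipschitz with
$$\sum_j2^{-qj}N(\gamma(U),2^{-j})=\infty.$$
Take (2.5) and $g=e\gamma(u)$. There is a terminal cost $h$ with $\|h\|=1$, smooth in $x$ and bounded together with each derivative uniformly in $\omega$, such that $\|\mathbb V(t)\|=\infty$ for all $t\le T/2$ and (2.4) has no weak solution. This $h$ is $\sigma(\mu)$-measurable if $q=2$ and deterministic if $q=4$.

**Theorem 2.4 (Uniqueness and its failure).** If $U$ is finite and Assumption 2.1 holds, then (2.4) has exactly one weak solution. If $U$ is infinite and $n\ge1$, there is a bounded coefficient $g$, independent of $x$ and satisfying Assumption 2.1 in the Poisson case, for which (2.4) with (2.5) and $h=0$ has infinitely many weak solutions.

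In the next statement, "all coefficients" means all choices satisfying Assumption 2.1, including the mark space and the dimension of $\hat W$.

**Corollary 2.5.**

1. If $n\ge m$, a weak solution exists for all coefficients if and only if $\int_0^1r^{q-1}N(U,r)\,dr<\infty$.
2. If $U$ has interior points, a weak solution exists for all coefficients if and only if $\min(m,n)<q$.
3. In the Poisson case, there is at most one weak solution for all coefficients if and only if $U$ is finite.

*Proof.* The integral in part 1 converges exactly when $\sum_j2^{-qj}N(U,2^{-j})$ does. Apply Theorems 2.1 and 2.3. For part 1, let $\gamma$ be the inclusion. For part 2, let it be the projection onto $\min(m,n)$ coordinates. Part 3 is Theorem 2.4. ∎

## 3 Regular solutions of the stochastic HJB equation

### 3.1 Preliminary results

Let $I=\sum_{j\ge0}P_j$ be a standard smooth Littlewood–Paley decomposition, and write $w_j=P_jw$. The symbol of $P_j$ is supported in $\{|\xi|\le2^{j+1}\}$, and for $j\ge1$ it vanishes on $\{|\xi|\le2^{j-1}\}$. Define
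$$\mathcal MQ(t,x)=\int_E(1+\rho(e))^n\sup_{u\in U_0}|Q(t,e,\phi_u(x))|\,\nu(de).$$

**Lemma 3.1.** We have $\|\mathcal MQ(t)\|\le C\sum_j\kappa_j^{1/2}\|Q_j(t)\|$.

*Proof.* Fix $(t,\omega,e)$, and tile $\mathbb R^n$ by cubes $I$ of side $r=2^{-j}$. Let $z$ be the centre of $I$, and put $I^*=\bigcup_{u\in U_0}\phi_u^{-1}(I)$. If $\phi_u(x)\in I$ and $|u-v|\le r'$, then
$$|x-\phi_v^{-1}(z)|\le L(\rho(e)r'+\sqrt n\,r).$$
Use this first with $r'=r$ and $N(U,r)$ centres $v$, and then with $r'=\operatorname{diam}U$ and one centre. It gives $|I^*|\le C(1+\rho)^nr^n\kappa_j$.

By the Sobolev inequality on each cube and Bernstein's inequality,
$$r^n\sum_I\sup_I|w_j|^2\le C\sum_{k=0}^nr^{2k}|D^kw_j|_2^2\le C|w_j|_2^2.$$
Consequently
$$\int\sup_{u\in U_0}|w_j\circ\phi_u|^2dx\le\sum_I|I^*|\sup_I|w_j|^2\le C(1+\rho)^n\kappa_j|w_j|_2^2.$$
Also $|w\circ\phi_u|\le\sum_j|w_j\circ\phi_u|$ a.e., simultaneously for all $u\in U_0$. Take $w=Q(t,e,\cdot)$, and apply Minkowski's inequality and the Cauchy–Schwarz inequality in $e$. ∎

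Next consider, on $[\tau,s]\subset[0,T]$, the linear equation
$$-dV=\{\mathcal L(V,\Phi)+F\}dt-\Phi\,dW-\int_E\Psi\,\tilde\mu(de,dt),\qquad V(s)=\varphi,\tag{3.1}$$
where $\varphi$ is $\mathscr G_s$-measurable and $\|\varphi\|<\infty$. We use two known facts.

**(F1)** For $F\in\mathbb L^2$, equation (3.1) has a unique solution in the energy space. The function $\|V(t)\|^2$ is absolutely continuous, and
$$-\tfrac d{dt}\|V\|^2=2\,\mathbb E\langle\mathcal L(V,\Phi)+F,V\rangle-\|\Phi\|^2-\|\Psi\|^2.$$
This is [8, Lemmas 5.1 and 5.4] for the triple $H^1\subset L^2\subset H^{-1}$. The required coercivity follows from $\hat\sigma\hat\sigma^\top\ge\alpha I$. For the Brownian case see also [11].

**(F2)** Let $P$ be a Fourier multiplier whose symbol satisfies $|\partial^\beta p(\xi)|\le C_\beta(1+|\xi|)^{1-|\beta|}$, and let $\vartheta\in W^{1,\infty}$. Then
$$|[P,\vartheta]w|_2\le C\|\vartheta\|_{W^{1,\infty}}|w|_2,$$
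where $C$ depends only on $n$ and the $C_\beta$. This is the Coifman–Meyer commutator theorem [3]; see also [15, Section 3.6].

The following estimate is the central one. After integration in time, $V$ gains two derivatives and $\Psi$ gains one.

**Lemma 3.2.** For $F\in\mathbb L^1$, equation (3.1) has a unique solution in the energy space. With $A=\|\varphi\|+\int_\tau^s\|F\|dt$,
$$\sup_t\|V(t)\|+\Big(\int_\tau^s\|\Theta\|_*^2dt\Big)^{1/2}\le CA,\tag{3.2}$$
$$\sum_j\Big(4^j\int_\tau^s\|V_j\|dt+2^j\int_\tau^s\|\Psi_j\|dt\Big)^2\le CA^2.\tag{3.3}$$
The constant $C$ does not depend on $\tau$ or $s$.

*Proof.* Uniqueness follows from (F1). It suffices to prove the estimates for $F\in\mathbb L^2$. The general case then follows by approximating $F$ with $F\mathbf 1_{\{\|F(t)\|\le k\}}$, using (3.2) and Fatou's lemma.

*Step 1: the energy inequality.* Integration by parts gives
$$2\,\mathbb E\langle\mathcal L(V,\Phi),V\rangle-\|\Phi\|^2\le-\|\hat\sigma^\top DV\|^2-\|\Phi+\sigma\cdot DV\|^2+C\|V\|(\|DV\|+\|\Phi\|).$$
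Hence, for some $c_0,C_0>0$,
$$-\tfrac d{dt}\|V\|^2+2c_0\big(\|V\|^2+\|DV\|^2+\|\Phi\|^2\big)+\|\Psi\|^2\le2C_0\|V\|^2+2\|F\|\|V\|.\tag{3.4}$$
Gronwall's inequality yields (3.2).

*Step 2: localization in frequency.* The triplet $P_j\Theta$ solves (3.1) with terminal value $\varphi_j$ and forcing $F_j+\mathcal C_j$, where
$$\mathcal C_j=\sum_{i,k}[P_j,a^{ik}]D_i(D_kV)+\sum_i[P_j,\sigma^i]D_i\Phi.$$
For a finite signed sum $S=\sum\pm P_j$ we have
$$[S,\vartheta]D_iw=[SD_i,\vartheta]w-S\big((D_i\vartheta)w\big).$$
By (F2), this operator is bounded on $L^2$ uniformly in the signs. Averaging its squared norm over the signs gives
$$\sum_j\|\mathcal C_j\|^2\le C(\|DV\|^2+\|\Phi\|^2).$$
Put $A_j=\|\varphi_j\|+\int_\tau^s\|F_j+\mathcal C_j\|dt$. Minkowski's inequality and (3.2) show that $\sum_jA_j^2\le CA^2$.

*Step 3: a single frequency.* Fix $j$ and put $\lambda=c_04^{j-1}$. Let $y,\psi,p$ denote $\|V_j\|,\|\Psi_j\|,\|F_j+\mathcal C_j\|$, each multiplied by $\mathrm e^{C_0t}$. Applied to $P_j\Theta$, inequality (3.4) gives
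$$-(y^2)'+2\lambda y^2+\psi^2\le2py.$$
In particular, $y(t)\le\mathrm e^{-\lambda(t'-t)}y(t')+\int_t^{t'}p$ for $t\le t'$.

Let $t_i=\max(s-i/\lambda,\tau)$, and consider the finitely many $i$ with $t_i>\tau$. Put $p_i=\int_{t_{i+1}}^{t_i}p$ and $m_i=y(t_i)+p_i$. On $[t_{i+1},t_i]$ we have $y\le m_i$, and
$$\int_{t_{i+1}}^{t_i}\psi^2\le y(t_i)^2+2p_im_i\le2m_i^2.$$
On every interval but the last, $y(t_{i+1})\le\mathrm e^{-1}y(t_i)+p_i$. Therefore $\sum_im_i\le CA_j$. The Cauchy–Schwarz inequality on each interval now gives
$$\lambda\int_\tau^sy+\lambda^{1/2}\int_\tau^s\psi\le3\sum_im_i\le CA_j.$$
Squaring and summing over $j$ proves (3.3). ∎

Define
$$\mathcal N(\Theta)=|V|+|DV|+|\Phi|+\int_E|\Psi|\,d\nu+\mathcal M(V+\Psi),$$
$$[\Theta]_{\tau,s}=\int_\tau^s\Big(\|\Theta\|_*+\sum_j\kappa_j^{1/2}\big(\|V_j\|+\|\Psi_j\|\big)\Big)dt.$$
For triplets with finite $[\,\cdot\,]_{\tau,s}$, Lemma 3.1 and Assumption 2.1 give
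$$\int_\tau^s\|\mathcal N(\Theta)\|dt\le C[\Theta]_{\tau,s},\qquad|\mathbb H(\Theta)-\mathbb H(\Theta')|\le C\mathcal N(\Theta-\Theta').\tag{3.5}$$

**Lemma 3.3.** Under (E), there is a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that the solution in Lemma 3.2 satisfies
$$[\Theta]_{\tau,s}\le\varpi(s-\tau)A.$$

*Proof.* Fix $j_1$. By (3.2), the term $\|\Theta\|_*$ and the terms with $j\le j_1$ contribute at most $C_{j_1}(s-\tau)^{1/2}A$.

For $j>j_1$, use (3.3) and the Cauchy–Schwarz inequality. The terms in $V$ contribute at most $CA(\sum_{j>j_1}16^{-j}\kappa_j)^{1/2}$. The terms in $\Psi$ contribute at most $CA(\sum_{j>j_1}4^{-j}\kappa_j)^{1/2}$, and they vanish when $q=4$. So we may take
$$\varpi(r)=\inf_{j_1}\Big\{C_{j_1}r^{1/2}+C\Big(\sum_{j>j_1}2^{-qj}\kappa_j\Big)^{1/2}\Big\}.\qquad∎$$

### 3.2 Proof of Theorem 2.1

Fix a terminal value $\varphi$ at time $s$, and let $\Theta^F$ solve (3.1). Regular solutions on $[\tau,s]$ correspond exactly to fixed points of $F\mapsto\mathbb H(\Theta^F)$ in the Banach space $\mathbb L^1$.

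We have $|\mathbb H(0)|\le f_0$. Hence (3.5) and Lemma 3.3 show that this map preserves $\mathbb L^1$. They also show that, for two sets of data $(\varphi,F)$ and $(\varphi',F')$ with solutions $\Theta$ and $\Theta'$,
$$\int_\tau^s\|\mathbb H(\Theta)-\mathbb H(\Theta')\|dt\le C\varpi(s-\tau)\Big(\|\varphi-\varphi'\|+\int_\tau^s\|F-F'\|dt\Big).$$

Choose the length $s-\tau$, independently of $\varphi$, so that $C\varpi(s-\tau)\le\frac12$. There is then a unique fixed point. The fixed points satisfy
$$\int_\tau^s\|F\|dt\le\|\varphi\|+2\int_\tau^s\|f_0\|dt,\qquad\int_\tau^s\|F-F'\|dt\le\|\varphi-\varphi'\|.$$
Apply (3.2), and repeat on finitely many intervals going backward from $T$. ∎

**Remark 3.1.** In the Brownian case, suppose that $\sum_j4^{-j}\kappa_j<\infty$, which holds for scalar controls. Lemma 3.1 then gives $\|\mathcal MV\|\le C(\|V\|+\|DV\|)$. Every weak solution is therefore regular, and so the weak solution is unique.

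## 4 The verification theorem

### 4.1 Preliminary results

Fix $t<T$ and $R>0$. We enlarge the probability space to $\Omega\times B_R$ by an independent uniform point $\zeta\in B_R$, known at time $t$. Expectation on this space is $\bar{\mathbb E}$. In this section controls may depend on $\zeta$, and $X_t=\zeta$. Freezing $\zeta=x$ gives an ordinary admissible control, so $Y_t\ge\mathbb V(t,\zeta)$.

A *weight* is a solution of
$$d\Gamma_s=\Gamma_{s-}\Big(\beta^0_sds+\beta_s^1d(\hat W,W)_s+\int_E\beta_s^2(e)\tilde\mu(de,ds)\Big),\qquad\Gamma_t=1,$$
with predictable coefficients satisfying $|\beta^0|,|\beta^1|\le L$ and $0\le\beta^2\le L^2$. Weights are positive. Each moment of $\sup_s\Gamma_s$ and of $\sup_s|X_s|$ is bounded uniformly over weights and controls.

Let $\eta_\delta$ be a standard nonnegative mollifier supported in $B_\delta$. Write
$$w^\delta=\eta_\delta*w,\qquad\mathsf A_\delta w(x)=\delta^{-n}\int_{|y-x|\le L\delta}w(y)\,dy.$$
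For Lipschitz $\vartheta$,
$$\big(\vartheta D_iw^\delta-(\vartheta D_iw)^\delta\big)(x)=\int\big[(\vartheta(x)-\vartheta(y))D_i\eta_\delta(x-y)+D_i\vartheta(y)\eta_\delta(x-y)\big]w(y)\,dy.$$
Thus, for $\Theta$ in the energy space, the commutator $\mathcal C^\delta=\mathcal L(V^\delta,\Phi^\delta)-\mathcal L(V,\Phi)^\delta$ satisfies
$$|\mathcal C^\delta|\le C\mathsf A_\delta(|DV|+|\Phi|),\qquad\mathcal C^\delta\to0\ \text{ in }\mathbb L^2.\tag{4.1}$$
The convergence is clear for smooth functions and follows in general from the bound.

The map $\phi_u$ has Jacobian at most $(1+\rho)^n$, and its inverse is $L$-Lipschitz. A change of variables therefore gives
$$\int_E\sup_{u\in U}|Q^\delta(e,\phi_u(x))|\,\nu(de)\le C\mathsf A_\delta(\mathcal MQ)(x).\tag{4.2}$$
Here the supremum over $U$ equals that over $U_0$, by continuity.

Suppose that $\Theta$ lies in the energy space and solves (3.1) with a locally integrable $F$. Put $y_s=V^\delta(s,X_s)$. The Itô–Wentzell formula, applied between the finitely many jumps (compare [2, Lemma 3.1]), gives
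$$dy_s=\Big[\mathcal C^\delta-F^\delta+\tilde b\cdot DV^\delta+\int_E(Q^\delta\circ\phi_{u_s}-Q^\delta)d\nu\Big](s,X_s)ds+z_s\,d(\hat W,W)_s+\int_Ek_s\,\tilde\mu(de,ds).\tag{4.3}$$
Here $z=(\hat\sigma^\top DV^\delta,\ \sigma\cdot DV^\delta+\Phi^\delta)$ and $k=Q^\delta\circ\phi_{u_s}-V^\delta$, both evaluated at $X_{s-}$.

Since $\sup_x|w^\delta|\le C_\delta|w|_2$, the processes $y,z,k$ are square integrable in $(s,\omega)$ and $e$. By the Burkholder–Davis–Gundy inequality, the stochastic integrals in $d(\Gamma y)$ are true martingales.

**Lemma 4.1.** Assume (E). For every control, every weight, every $s\in[t,T]$ and every $\mathscr G_s\otimes\mathscr B(\mathbb R^n)$-measurable $\varphi$,
$$\bar{\mathbb E}\big[\Gamma_s|\varphi(X_s)|\big]\le C_R\|\varphi\|.$$

*Proof.* Let $p_s^\delta(x)=\bar{\mathbb E}[\Gamma_s\eta_\delta(X_s-x)\mid\mathscr G_s]$. For square-integrable $\varphi$ we have
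$$\bar{\mathbb E}[\Gamma_s\varphi^\delta(X_s)]=\mathbb E\int p_s^\delta\varphi\,dx.$$
Moreover $\sup_s\|p_s^\delta\|\le C_\delta$ and $\|p_t^\delta\|\le|B_R|^{-1/2}$.

The kernel of $\mathsf A_\delta$ is dominated by a fixed multiple of a sum of boundedly many translates of $\eta_\delta$. Hence
$$\bar{\mathbb E}[\Gamma_s\mathsf A_\delta|\varphi|(X_s)]\le C\|p_s^\delta\|\|\varphi\|.\tag{4.4}$$

Let $t\le\tau<s$, and solve (3.1) with $F=0$ and terminal value $\varphi$. By (4.1)–(4.3), the drift of $\Gamma y$ is bounded in absolute value by $C\Gamma\,\mathsf A_\delta\mathcal N(\Theta)(X)$. Take expectations, and use (4.4), (3.2), (3.5) and Lemma 3.3. This gives
$$\mathbb E\int p_s^\delta\varphi\,dx\le C\Big(\|p_\tau^\delta\|+\varpi(s-\tau)\sup_{\tau\le r\le s}\|p_r^\delta\|\Big)\|\varphi\|.$$
On short intervals the finite supremum can be absorbed. Iteration then gives $\|p_s^\delta\|\le C_R$, uniformly in $s$ and $\delta$.

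Let $p_s$ be a weak limit point as $\delta\to0$. The identity
$$\bar{\mathbb E}[\Gamma_s\varphi(X_s)]=\mathbb E\int p_s\varphi\,dx$$
holds for $\varphi=\mathbf 1_A\chi$ with $A\in\mathscr G_s$ and $\chi\in C_c(\mathbb R^n)$. By a monotone class argument, it holds for every nonnegative measurable $\varphi$. ∎

### 4.2 Proof of Theorem 2.2

The case $t=T$ is trivial. Let $\Theta$ be a weak solution with $\|V(t)\|<\infty$. Put $F=\mathbb H(\Theta)$ and
$$\Xi^\delta(s,x,u)=H^u(\Theta^\delta)+\mathcal C^\delta-F^\delta.$$
The drift in (4.3) equals $\Xi^\delta-f(s,X,u,y,z,\int kl\,d\nu)$. Subtract (4.3) from the equation for $Y$, and linearize the difference of the two values of $f$. By Assumption 2.1(3), the resulting coefficients define a weight $\Gamma$. The product rule gives
$$Y_t-V^\delta(t,\zeta)=\Gamma_T(h-h^\delta)(X_T)+\int_t^T\Gamma_s\Xi^\delta(s,X_s,u_s)ds-(M_T-M_t),\tag{4.5}$$
where $M$ is a martingale.

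*Part 1.* Suppose first that the control takes values in a finite set $U'\subset U_0$. For $u\in U'$ we have $F\le H^u(\Theta)$. Hence $\Xi^\delta\ge-\mathcal R^\delta$ for such $u$, where
$$\mathcal R^\delta=|\mathcal C^\delta|+\sum_{v\in U'}\big|H^v(\Theta^\delta)-H^v(\Theta)^\delta\big|\longrightarrow0\quad\text{in }\mathbb L^2.$$
The finite set $U'$ satisfies (E), so Lemma 4.1 applies with $U'$ as the control set. Conditioning (4.5) at time $t$ gives
$$\bar{\mathbb E}\big(V^\delta(t,\zeta)-Y_t\big)^+\le C\Big(\|h-h^\delta\|+\int_t^T\|\mathcal R^\delta\|ds\Big)\longrightarrow0.$$
Thus $V(t,x)\le J(t,x;u)$ a.e. on $\Omega\times B_R$.

Every admissible control is a uniform limit of such controls, so (2.3) extends the inequality to all of them. Take the infimum over the countable family of Section 2.2, and let $R\to\infty$.

*Part 2.* Assume (E), and let $\Theta$ be regular. Lemma 3.3 gives $[\Theta]_{0,T}<\infty$. Mollification commutes with $P_j$, so dominated convergence gives $[\Theta^\delta-\Theta]_{0,T}\to0$. By (3.5) and (4.1),
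$$\mathbb H(\Theta^\delta)+\mathcal C^\delta-F^\delta\longrightarrow0\quad\text{in }\mathbb L^1.$$
Put $G^\delta(s,x,u)=H^u(\Theta^\delta)-\mathbb H(\Theta^\delta)\ge0$. From (4.5) and Lemma 4.1,
$$\bar{\mathbb E}|Y_t-V(t,\zeta)|\le\varepsilon_\delta+\bar{\mathbb E}\int_t^T\Gamma_sG^\delta(s,X_s,u_s)ds,\tag{4.6}$$
where $\varepsilon_\delta\to0$ and $\varepsilon_\delta$ does not depend on the control.

Fix $\delta$. For a.e. $(s,\omega)$, the function $G^\delta$ is continuous in $(x,u)$. It is bounded by $C(1+|x|^2)+\ell_s$ for a square-integrable process $\ell$. Let $v(s,x)$ be the first element of $U_0$ with $G^\delta(s,x,v)\le\delta$. Given a partition $(t_i)$ of $[t,T]$, define a control recursively by $u_s=v(s,X_{t_i})$ on $(t_i,t_{i+1}]$. Then
$$G^\delta(s,X_s,u_s)\le\delta+\sup_u|G^\delta(s,X_s,u)-G^\delta(s,X_{t_i},u)|.$$

Uniformly over controls, $X$ has bounded moments and $\bar{\mathbb E}|X_s-X_{t_i}|^2\le C(s-t_i)$. So the last term tends to zero in measure as the mesh tends to zero. It is bounded in $L^2$, and hence it tends to zero in $L^{3/2}$.

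By Hölder's inequality, the right side of (4.6) can therefore be made arbitrarily small. Since $Y_t\ge\mathbb V(t,\zeta)$, we obtain $V(t)\ge\mathbb V(t)$ on $\Omega\times B_R$, for every $R$. Part 1 gives the reverse inequality. ∎

## 5 Sharpness of the conditions

Throughout this section we use the model (2.5). Expectation over auxiliary random choices is denoted by $\mathbf E$.

### 5.1 Nonexistence

Let $g=e\gamma(u)$ and $\mathcal K=\gamma(U)$, and put $R=3+\sqrt T+\max_{z\in\mathcal K}|z|$. Since $\int g\,d\nu=0$, the state is a Brownian motion between jumps. For a bounded random reward $\varphi\ge0$ that is uniformly Lipschitz in $x$, define
$$w_\varphi(t,x)=\sup_u\mathbb E\,\varphi(X_T^{t,x;u}).$$
This function is Lipschitz in $x$. The map $\varphi\mapsto w_\varphi$ is monotone and positively homogeneous, and it commutes with translations.

**Lemma 5.1.** Under the hypothesis of Theorem 2.3, for every $\Lambda>0$ there is a nonzero reward $\varphi\ge0$ with
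$$\int_{B_{2R}}w_\varphi(t,x)\,dx\ge\Lambda\|\varphi\|\qquad\text{for all }t\le T/2.$$
If $q=4$, then $\varphi\in C_c^\infty(B_{3R})$ is deterministic. If $q=2$, it is a finite sum of such functions multiplied by indicators of events in $\sigma(\mu)$.

*Proof.* Fix $j_0\ge0$ with $4^{-j_0}\le T/2$. All sums run over $j_0\le j\le j_1$, and no constant depends on $j_1$. Put
$$r_j=2^{-j},\qquad N_j=N(\mathcal K,r_j),\qquad c_j=2^{(2-q)j}N_j,\qquad S=\sum_j4^{-j}c_j.$$
By hypothesis $S\to\infty$ as $j_1\to\infty$, so we may assume $S\ge1$.

Let $I_j=(T-r_j^2,T-r_{j+1}^2]$. Let $A_j$ be the event that $\mu$ has exactly one point, with mark $+1$ and time in $I_j$. These events are disjoint, and $\mathbb P(A_j)=\frac34\mathrm e^{-2T}4^{-j}$.

*Step 1: the targets.* Let $\mathcal Z_j$ be independent auxiliary Poisson point sets in $B_{2R}$, with intensity $1/|\mathcal K+\bar B_{r_j}|$. A maximal $r_j$-separated subset of $\mathcal K$ shows that $|\mathcal K+\bar B_{r_j}|\ge cr_j^nN_j$.

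Take $\chi\in C_c^\infty(B_3)$ with $0\le\chi\le1$ and $\chi=1$ on $\bar B_2$. Set
$$\chi_j(y)=\sum_{z\in\mathcal Z_j}\chi\Big(\frac{y-z}{r_j}\Big),\qquad O_j=\{y\in B_R:\operatorname{dist}(y+\mathcal K,\mathcal Z_j)\le r_j\}.$$
The mean and the variance of $\chi_j(y)$ are at most $C/N_j$. Each $y\in B_R$ lies in $O_j$ with probability $1-\mathrm e^{-1}$.

If $q=2$, let $\varphi=\sum_jc_j\mathbf 1_{A_j}\chi_j$. Disjointness of the $A_j$ gives
$$\mathbf E\|\varphi\|^2\le C\sum_j4^{-j}c_j^2/N_j=CS.$$
If $q=4$, let $\varphi=\sum_jc_j\chi_j$. Independence of the $\mathcal Z_j$ gives
$$\mathbf E\|\varphi\|^2\le C\sum_jc_j^2/N_j+C\Big(\sum_jc_j/N_j\Big)^2\le CS.$$

The variable $\Sigma=\sum_j4^{-j}c_j|O_j|$ is at most $S|B_R|$, and its mean is at least $0.6\,S|B_R|$. So $\Sigma\ge S|B_R|/2$ with probability at least $1/5$. By Markov's inequality, we can fix a realization for which
$$\Sigma\ge\tfrac12S|B_R|,\qquad\|\varphi\|^2\le CS.$$

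*Step 2: the control.* Choose Borel maps $v_j:\mathbb R^n\to U$ with $\operatorname{dist}(y+\gamma(v_j(y)),\mathcal Z_j)\le r_j$ for $y\in O_j$. Given $t\le T/2$ and $x$, use the control $u_s=v_j(x+\hat W_s-\hat W_t)$ on $I_j$, and a constant control elsewhere. Conditioning on the jump time gives
$$\mathbb E[\mathbf 1_{A_j}\chi_j(X_T)]\ge\mathrm e^{-2T}\int_{I_j}\mathbb P(x+\hat W_s-\hat W_t\in O_j)\,\mathbb P(|\hat W_T-\hat W_s|\le r_j)\,ds.$$
The second probability is at least $c$, because $T-s\le r_j^2$. The integral of the first over $x\in B_{2R}$ is at least $|O_j|\,\mathbb P(|\hat W_s-\hat W_t|\le R)\ge c|O_j|$.

In both cases $\varphi\ge\sum_jc_j\mathbf 1_{A_j}\chi_j$. Therefore
$$\int_{B_{2R}}w_\varphi(t,x)\,dx\ge c\Sigma\ge cS\ge c\sqrt S\,\|\varphi\|.$$
In particular $\varphi\ne0$. Taking $j_1$ large completes the proof. ∎

*Proof of Theorem 2.3.* By Lemma 5.1 and the Cauchy–Schwarz inequality, there are rewards $\varphi^{(k)}$, $k\ge1$, with
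$$\int_{B_{2R}}w_{\varphi^{(k)}}(t,x)^2dx\ge2^k\|\varphi^{(k)}\|^2>0\qquad(t\le T/2).$$
For an integer $M_k$, define $\varepsilon_k>0$ by $M_k\varepsilon_k^2\|\varphi^{(k)}\|^2=2^{-k}$. Take $M_k$ so large that $\varepsilon_k\|\varphi^{(k)}\|_{C^k}\le1$ for all $\omega$. Choose points $x_{k,i}$ for which the balls $x_{k,i}+B_{3R}$ are disjoint, and set
$$h=-\sum_{k\ge1}\sum_{i=1}^{M_k}\varepsilon_k\varphi^{(k)}(\cdot-x_{k,i}).$$
Then $\|h\|=1$, and $h$ has the stated smoothness and measurability.

We have $\mathbb V\le0$, and $-\mathbb E\mathbb V(t,x)\ge\varepsilon_kw_{\varphi^{(k)}}(t,x-x_{k,i})$ for all $k$ and $i$. By Jensen's inequality,
$$\|\mathbb V(t)\|^2\ge\sum_kM_k\varepsilon_k^2\,2^k\|\varphi^{(k)}\|^2=\infty\qquad(t\le T/2).$$
By Theorem 2.2(1), a weak solution would satisfy $V(t)\le\mathbb V(t)\le0$ for a.e. $t$. It could not then lie in the energy space. ∎

**Remark 5.1.** The rewards in Lemma 5.1 are supported in one fixed ball. So the $L^2$ estimate for the value function fails locally, and a weight at infinity cannot restore it.

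### 5.2 Nonuniqueness

**Lemma 5.2.** Let $A,\mathcal K\subset\mathbb R^n$ be compact, with $\mathcal K$ infinite, and let $\varepsilon>0$. There is a compact set $S\subset A+\mathcal K$ with $|S|<\varepsilon$ that meets $x+\mathcal K$ for every $x\in A$.

*Proof.* Take closed cubes $A'\supset A$ and $A''\supset A'+\mathcal K$, and distinct points $z_1,\dots,z_M\in\mathcal K$. Divide $A''$ into closed cubes of diameter less than $\min_{i\ne k}|z_i-z_k|$. Keep each one independently with probability $p$, and let $S^0$ be their union.

Let $A^0$ be the set of $x\in A'$ for which no $x+z_i$ lies in $S^0$. Its boundary lies in finitely many hyperplanes. The set
$$S=\big(S^0\cup(\overline{A^0}+z_1)\big)\cap(A+\mathcal K)$$
meets $x+\mathcal K$ for every $x\in A$, and $\mathbf E|S|\le p|A''|+(1-p)^M|A'|$. Choose $p$ small and then $M$ large. ∎

The extra solutions come from a fictitious jump clock whose rate increases very fast after each jump. The controller uses it to enter a sequence of ever smaller sets.

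*Proof of Theorem 2.4.* If $U$ is finite, then (E) holds. Every weak solution is regular, because $|\mathbb H(\Theta)|\le\sum_u|H^u(\Theta)|\in\mathbb L^2$. So Theorem 2.1 applies.

Now let $U$ be infinite. Some coordinate takes infinitely many values on $U$. Hence there is a Lipschitz map $\gamma:U\to\mathbb R^n$ such that $\mathcal K=\gamma(U)$ is infinite and contained in $\bar B_1$.

*Step 1: the parameters.* Put $t_k=T(1-2^{-k-1})$, $S_0=\{0\}$, $\Pi_0=1$ and $\theta_{-1}=1$. Suppose that $S_k$ is nonempty and compact, with $|S_k|^{1/2}<2^{-k}/\Pi_k$. Let $d_k=\operatorname{dist}(\cdot,S_k)$. We make three choices, in order.

(a) Choose $0<\theta_k\le\theta_{k-1}/5$ so small that
$$\bar v_k=\min\{1,\exp(5-d_k/\theta_k)\}\quad\text{satisfies}\quad|\bar v_k|_2\le2^{-k}/\Pi_k.$$
This is possible by dominated convergence.

(b) Choose $\lambda_k$ so large that an independent exponential time $\tau$ of rate $\lambda_k$ satisfies
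$$\mathbb E\exp(|\hat W_\tau|/\theta_k)\le\mathrm e,\qquad\mathbb P\big(\tau\le t_{k+1}-t_k,\ |\hat W_\tau|\le\theta_k\big)\ge1-2^{-k-2}.$$
Put $\Pi_{k+1}=\lambda_k\Pi_k$.

(c) By Lemma 5.2, choose a compact set $S_{k+1}\subset\{d_k\le2\theta_k\}$ with $|S_{k+1}|^{1/2}<2^{-k-1}/\Pi_{k+1}$ that meets $x+\theta_k\mathcal K$ whenever $d_k(x)\le\theta_k$.

*Step 2: an infinite chain of deterministic equations.* Define the monotone operators
$$\mathsf M_kw(x)=\max_{z\in\mathcal K}w(x+\theta_kz),\qquad\mathsf T_kw(t)=\int_t^T\lambda_k\mathrm e^{-\lambda_k(s-t)}\,\mathrm e^{(s-t)\Delta/2}\,\mathsf M_kw(s)\,ds.$$
Since $\min(1,y)\le y^{\theta_{k+1}/\theta_k}$, we have $\bar v_{k+1}\le\exp(1-d_{k+1}/\theta_k)$. Also $d_{k+1}(x+\theta_kz)\ge d_k(x)-3\theta_k$ for $z\in\mathcal K$. Together with (b), these bounds give
$$\mathsf M_k\bar v_{k+1}\le\min\{1,\exp(4-d_k/\theta_k)\}\le\bar v_k,\qquad\mathsf T_k\bar v_{k+1}\le\bar v_k.$$

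So the functions $v_k^i=\mathsf T_k\cdots\mathsf T_{i-1}\bar v_i$, $i>k$, decrease to a limit $v_k$ as $i\to\infty$. They are $C\sqrt{\lambda_k}$-Lipschitz in $x$, so for each $t$ the convergence is locally uniform. It follows that $v_k=\mathsf T_kv_{k+1}$. In particular,
$$\partial_tv_k+\tfrac12\Delta v_k+\lambda_k(\mathsf M_kv_{k+1}-v_k)=0,\qquad v_k(T)=0.\tag{5.1}$$
Using $|D\mathrm e^{s\Delta/2}w|_2\le s^{-1/2}|w|_2$, we obtain for all $t$
$$|v_k|_2\le\frac{2^{-k}}{\Pi_k},\qquad|\mathsf M_kv_{k+1}|_2\le\frac{2^{-k}}{\Pi_k},\qquad|Dv_k|_2\le\sqrt{\pi\lambda_k}\,\frac{2^{-k}}{\Pi_k}.\tag{5.2}$$

The limit is not zero. Indeed, $\bar v_i=1$ on $S_i$. By (b) and (c), if $w\ge0$ everywhere and $w\ge c$ on $[0,t_{k+1}]\times S_{k+1}$, then $\mathsf T_kw\ge c(1-2^{-k-2})$ on $[0,t_k]\times S_k$. Therefore
$$v_0(t,0)\ge\prod_{k\ge0}(1-2^{-k-2})\ge\tfrac12\qquad(t\le T/2).\tag{5.3}$$

*Step 3: the solution.* Let $\mathsf n(t)=\mu((0,t]\times E)$, and take
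$$g(t,e,x,u)=e\,\theta_{\mathsf n(t-)}\gamma(u).$$
This coefficient is bounded and satisfies Assumption 2.1. Define
$$\Lambda_t=\mathbf 1_{\{\mu((0,t]\times\{-1\})=0\}}\,\Pi_{\mathsf n(t)}\exp\Big(\int_0^t(2-\lambda_{\mathsf n(s)})\,ds\Big),\qquad V(t)=-\Lambda_tv_{\mathsf n(t)}(t).$$
With $k=\mathsf n(t-)$, put
$$Q(t,1)=-\Lambda_{t-}\lambda_kv_{k+1}(t),\qquad Q(t,-1)=0,\qquad\Psi=Q-V(t-),\qquad\Phi=0.$$

Then $V(T)=0$, and at a point $(t,e)$ of $\mu$ the process $V$ jumps by $\Psi(t,e)$. Moreover,
$$\mathbb H(\Theta)=-\Lambda_{t-}\lambda_k\mathsf M_kv_{k+1}-Q(t,1).$$
Between jumps, (2.4) reads
$$-\partial_tV=\tfrac12\Delta V+\mathbb H(\Theta)+\sum_e\Psi(e)=\tfrac12\Delta V-\Lambda\lambda_k\mathsf M_kv_{k+1}-2V.$$
This follows from (5.1) and $\Lambda'=(2-\lambda_k)\Lambda$. Each path has finitely many jumps, so (2.4) holds pathwise in $H^{-1}$.

It remains to check integrability. Let $\tau_k$ be the $k$-th jump time, with $\tau_0=0$. On $[\tau_k,\tau_{k+1})$ we have
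$$\Lambda_t\le\mathrm e^{2T}\Pi_k\mathrm e^{-\lambda_k(t-\tau_k)}.$$
By (5.2), almost surely $|V|_2\le\mathrm e^{2T}$, $|Q|_2\le\mathrm e^{2T}$, and
$$\int_0^T|DV|_2^2dt\le\frac\pi2\mathrm e^{4T}\sum_k4^{-k},\qquad\int_0^T|\mathbb H(\Theta)|_2dt\le\mathrm e^{2T}(2+T).\tag{5.4}$$
So $\Theta$ is a weak solution. It is nonzero by (5.3) and the continuity of $v_0$ in $x$. The equation is positively homogeneous, so every positive multiple of $\Theta$ is also a weak solution. ∎

**Remark 5.2.** By (5.4), the Hamiltonians of these solutions belong to $L^\infty(\Omega;L^1(0,T;L^2(\mathbb R^n)))$. The order of the integrations in the definition of a regular solution is therefore essential.

## 6 Conclusion

When the jump amplitude is controlled, the Sobolev theory of the stochastic HJB equation depends on the covering numbers of the control set. Under Assumption 2.1, the critical dimension for existence is two if the data may depend on the Poisson measure and four otherwise. The difference comes from the component $\Psi$, which gains one derivative where $V$ gains two. Under condition (E), the value function is the unique regular solution and the largest weak solution.

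We have not determined the exact existence criterion for general compact $U$ when $n<m$. In the Brownian case, we have not settled uniqueness among all weak solutions beyond the range of Remark 3.1.
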